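# Efficient Identification in Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-confidence identification problems, such as Best Arm Identification (BAI), in a bandit with $M$ restless Markov arms whose transition matrices are unknown. Existing BAI algorithms with sharp guarantees in this setting solve a max-min program with more than $M!$ variables. We propose the Efficient Restless Identification algorithm (ERI), which never solves this program and instead takes one gradient step after each short episode of samples. For uniformly ergodic arms, its expected sample complexity is at most $1+O(\epsilon)$ times the asymptotic lower bound over all algorithms, plus a polynomial term that does not depend on the confidence level. Apart from fitting the model and finding closest alternatives, ERI uses $O(M)+\exp(O(\log^3(1/\epsilon)))$ operations per sample. For BAI in a one-parameter family, the cost of these remaining steps is also linear in $M$. Letting $\epsilon$ decrease slowly with the error probability makes ERI asymptotically optimal.

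## I. Introduction

In fixed-confidence identification, a learner samples one arm at a time until it can answer a question about the arms with error probability at most $\delta$. For i.i.d. arms, the optimal sample complexity is given by a max-min program over the proportions in which the $M$ arms are pulled [1]. In a *restless* bandit, each arm is a Markov chain that evolves whether or not it is pulled. The information in a pull then depends on the time since the arm was last pulled (its *delay*) and on the state seen at that time. The order of the pulls therefore matters. The max-min program ranges over the occupation measures of a Markov decision process (MDP) whose state lists the delays and last observed states of all the arms.

Karthik and Sundaresan used this MDP to identify an odd restless arm [2], [3]. Karthik, Reddy and Tan studied BAI when the transition matrices are known up to a permutation [4]. Karthik, Tan, Mukherjee and Tajer treated unknown matrices from a one-parameter exponential family [5]. Both BAI algorithms cap the delays at some $R\ge M$, and the algorithm of [5] is asymptotically optimal among those obeying the cap. With $n$ states per arm, the capped MDP still has at least $M!\,n^M$ states, and both sampling rules optimize over its occupation measures.

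The authors of [5] suggest ways to reduce this cost, but lose asymptotic optimality in doing so. Later work on an age-of-information variant gives an instance-dependent upper bound and delay-constrained lower bounds [6]. Methods for general MDPs [7], [8] work with explicit state-action tables, which are exponentially large here. To our knowledge, it has remained open whether the optimal sample complexity can be approached with computation polynomial in $M$.

We answer this question using the idea behind the Efficient Bandit Clustering algorithm (EBC) of Chandran, Reddy and Bhashyam [9]. EBC does not solve its max-min program. It reads a gradient off the closest alternative instance, moves a target allocation by one step, and tracks the average target. This idea has precursors in [10], [11]. For restless arms there are two obstacles: the target has exponentially many coordinates, and the learner cannot simply pull the coordinate that lags behind.

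Our contributions are as follows.

1) We show that remembering the last $O(\log(1/\epsilon))$ pulls loses only an $O(\epsilon)$ fraction of the optimal information rate. This memory length depends neither on $M$ nor on the gaps between the arms.
2) We propose ERI, which takes single gradient steps on a target with $O(M\log(1/\epsilon))$ coordinates. It tracks the target by planning over a set of arms whose size does not depend on $M$.
3) We prove a sample complexity bound that holds for every $\delta$, and deduce asymptotic optimality among all algorithms.
4) We give complete polynomial-time implementations for the model of [4] and for the model of [5] with a compact parameter interval.

Several of our tools have earlier sources. Merging long delays appears in [12], where the resulting MDP is still exponential in $M$. Short-memory planning for partially observed systems is studied in [13]. Letting real arms catch up with simulated ones is a Doeblin coupling, used for controlled restless bandits in [14]. Combining a subgradient step with a dual variable and a linear optimization oracle follows [15]. The stopping statistic is of the universal inference type [16]. Rounding items into types is standard in approximation schemes. Constant-factor algorithms for maximizing reward in known restless bandits appear in [17].

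All proofs are in the technical appendix.

## II. Problem Setup

There are $M\ge2$ arms. Arm $m$ is a Markov chain with transition matrix $P_m$ on a set $\mathcal S$ of $n\ge2$ states. The chains are independent, and their laws at time $0$ do not depend on the instance. At each time $t\ge1$, all chains move and the learner observes the state of one arm of its choice.

The instance $\theta=(P_1,\dots,P_M)$ is an unknown element of a known set $\Theta$. The learner must find $\mathcal C(\theta)$, where $\mathcal C$ is a known non-constant map from $\Theta$ to a finite set of answers. The answer may be, for example, the best arm or a clustering of the arms.

**Definition 1.** An algorithm with stopping time $\tau_\delta$ and output $\hat c$ is *$\delta$-Probably Correct* ($\delta$-PC) if $\mathbb P_\theta[\tau_\delta<\infty,\ \hat c\ne\mathcal C(\theta)]\le\delta$ for every $\theta\in\Theta$.

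We assume that the following hold for a known integer $r\ge1$ and a known $p\in(0,1/2]$.

1. For every matrix $P$ occurring in $\Theta$, all entries of $P^r$ are positive, and all positive entries of $P,\dots,P^r$ are at least $p$.
2. For each arm, the positions of the zero entries of its matrix are the same in all instances.

These assumptions hold for any compact family of ergodic matrices with a common zero pattern. They imply that all entries of $P^d$ for $d\ge r$, and all stationary probabilities, are at least $p$. In particular, $n\le1/p$.

We put $B=\log(1/p)$ and $\rho=(1-p)^{1/r}$. The letter $c$ denotes a positive constant that **depends only on $r$ and $p$** and may change between occurrences. For a matrix, $\|\cdot\|$ is the largest $\ell_1$ norm of a row. For an instance $\lambda=(Q_1,\dots,Q_M)$, we set $\|\theta-\lambda\|=\max_m\|P_m-Q_m\|$. The stationary distributions of $P_m$ and $Q_m$ are $\mu_m$ and $\mu'_m$.

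## III. Lower Bound

A pull has *context* $x=(m,d,i)$ if it selects arm $m$, which was last observed $d$ steps earlier in state $i$. The observation then has law $P_x=P_m^d(i,\cdot)$ under $\theta$ and $Q_x=Q_m^d(i,\cdot)$ under $\lambda$. Define
$$K_\lambda(x)=D_{\rm KL}(P_x\,\|\,Q_x)\in[0,B],\qquad {\rm Alt}(\theta)=\{\lambda\in\Theta:\mathcal C(\lambda)\neq\mathcal C(\theta)\}.$$

The *delay MDP* has states $s=(d_m,i_m)_{m\in[M]}$. Action $a$ draws $Y\sim P_{(a,d_a,i_a)}$, replaces $(d_a,i_a)$ by $(1,Y)$, and adds one to every other delay. A *flow* is a probability distribution $\nu$ on state-action pairs such that
$$\sum_a\nu(s',a)=\sum_{s,a}\nu(s,a)\,\mathbb P_\theta(s'\mid s,a)\quad\text{for all }s'.\tag{1}$$
Let $\mathcal W(\theta)$ be the set of distributions on contexts induced by flows. Define
$$\Gamma(\theta)=\sup_{\omega\in\mathcal W(\theta)}\ \inf_{\lambda\in{\rm Alt}(\theta)}\langle\omega,K_\lambda\rangle,\qquad T^*(\theta)=\frac1{\Gamma(\theta)}.\tag{2}$$
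The rates achieved in [4], [5] restrict this supremum to flows with delays at most $R$, so their sample complexity constants are at least $T^*(\theta)$. The next bound applies to all algorithms, with no cap on the delays. We write ${\rm kl}$ for the binary KL divergence.

**Theorem 1.** *Let $\delta<1/2$ and $T^*(\theta)<\infty$. Every $\delta$-PC algorithm satisfies*
$$\mathbb E_\theta[\tau_\delta]\ge T^*(\theta)\big({\rm kl}(\delta,1-\delta)-cM\big)-M.$$
*Consequently, $\liminf_{\delta\to0}\mathbb E_\theta[\tau_\delta]/\log(1/\delta)\ge T^*(\theta)$.*

The proof turns repeated runs of the algorithm into a flow. We next record how the divergences in (2) depend on the matrices and on the delay.

**Lemma 1.** *Let $P,Q$ be matrices occurring in $\Theta$, with stationary distributions $\mu,\mu'$, and let $\Delta=\|P-Q\|$. For all $d\ge1$ and $i,y\in\mathcal S$:*

*(a) $|P^d(i,y)/\mu(y)-1|\le c\rho^d$.*

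*(b) $\|P^d-Q^d\|\le c\Delta$ and $\|\mu-\mu'\|_1\le c\Delta$.*

*If $P$ and $Q$ have the same zero pattern, then also:*

*(c) $D_{\rm KL}(P^d(i,\cdot)\|Q^d(i,\cdot))\le c\Delta^2$ and $\sum_{i'} D_{\rm KL}(P(i',\cdot)\|Q(i',\cdot))\ge\Delta^2/2$.*

*(d) For $d\ge r$, $\ |D_{\rm KL}(P^d(i,\cdot)\|Q^d(i,\cdot))-D_{\rm KL}(\mu\|\mu')|\le c\rho^{d/2}\Delta^2$.*

The factor $\Delta^2$ in (d) is essential. By (c), a small fraction of consecutive pulls can then offset the error made by merging long delays, for all alternatives simultaneously.

## IV. Efficient Restless Identification Algorithm (ERI) and Its Performance Analysis

ERI takes an accuracy $\epsilon\in(0,\epsilon_0]$, where $\epsilon_0$ is a sufficiently small constant depending only on $r$ and $p$. It uses the window length and episode length
$$L=\left\lceil\frac{4\log(1/\epsilon)}{\log(1/\rho)}\right\rceil,\qquad H=\lceil L/\epsilon\rceil .$$

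**Window model.** An *episode* consists of $H$ pulls. The *window* holds the last $L$ arm-observation pairs of the current episode and starts empty. A pull of arm $m$ has *class* $(m,d,i)$ if the latest entry of $m$ in the window is $d$ steps old and shows state $i$. It has class $(m,\bot)$ if $m$ is absent from the window.

The set $\mathcal X$ of classes has $M(Ln+1)$ elements. We write $f\in[0,1]^{\mathcal X}$ for the class counts of an episode divided by $H$.

In the *window model* $\mathcal M(\theta)$, a pull of class $(m,d,i)$ returns a draw from $P_m^d(i,\cdot)$, and a pull of class $(m,\bot)$ returns a draw from $\mu_m$. Policies may be randomized and may depend on the whole episode so far. Define $g^{\theta,\lambda}\in[0,B]^{\mathcal X}$ by
$$g^{\theta,\lambda}(m,d,i)=K_\lambda(m,d,i),\qquad g^{\theta,\lambda}(m,\bot)=\big(D_{\rm KL}(\mu_m\|\mu_m')-\epsilon\|P_m-Q_m\|^2\big)_+ .$$

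**Lemma 2.** *There is a policy in $\mathcal M(\theta)$ whose mean frequency vector $v^*=\mathbb E[f]$ satisfies $\langle v^*,g^{\theta,\lambda}\rangle\ge(1-c\epsilon)\Gamma(\theta)$ for every $\lambda\in{\rm Alt}(\theta)$.*

We prove Lemma 2 by simulating a near-optimal flow inside the window model. This model still has about $(Mn)^L$ states. The next lemma removes that cost when the objective is linear.

**Lemma 3.** *Given $\theta\in\Theta$ and $q\in[0,B]^{\mathcal X}$, let $U$ be the maximum of $\mathbb E\langle q,f\rangle$ over policies in $\mathcal M(\theta)$. A policy with $\mathbb E\langle q,f\rangle\ge(1-c\epsilon)U$ can be computed and run in $cML+e^{cL^3}$ operations.*

We prove Lemma 3 by grouping similar arms into types and keeping $L+1$ arms of each type. The pseudocode of ERI follows.

---

**Algorithm 1: ERI**

**Input:** $\delta,\epsilon$. **Initialize:** $w=q=0\in\mathbb R^{\mathcal X}$.

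**For** rounds $j=1,2,\dots$:

1. Pull each arm $r+1$ times in a row, and store the last transition of each run.
2. Form the empirical matrices $\tilde\theta_j$ of all stored transitions, with unvisited rows uniform. Find $\hat\theta_j\in\Theta$ minimizing $\|\hat\theta_j-\tilde\theta_j\|$ to within $j^{-1/4}$.
3. **Repeat** $j$ times:
   - (a) Find $\lambda\in{\rm Alt}(\hat\theta_j)$ minimizing $\langle w,g^{\hat\theta_j,\lambda}\rangle$ to within $j^{-1/4}$. Set $g=g^{\hat\theta_j,\lambda}$.
   - (b) Pull arm 1 for $L$ steps and discard the observations.
   - (c) Run one episode with the policy of Lemma 3 for $(\hat\theta_j,q)$, and record $f$.
   - (d) Update simultaneously, clipping each coordinate:
$$w\leftarrow{\rm clip}_{[0,1]}\Big(w+\frac{g-q}{\sqrt j}\Big),\qquad q\leftarrow{\rm clip}_{[0,B]}\Big(q+\frac{w-f}{\sqrt j}\Big).$$
4. Compute $Z_j$ satisfying (3). **If** $Z_j\ge\log(1/\delta)$, stop and **output** $\mathcal C(\hat\theta_j)$.

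---

Round $j$ uses $\ell_j=M(r+1)+j(L+H)$ samples. We write $t_j=\ell_1+\dots+\ell_j$.

**Sampling rule.** Step 1 is forced exploration. As in EBC, $g$ is an approximate supergradient of the inner infimum at the target $w$, and $w$ moves by a single step. The vector $q$ accumulates the deficit of each class. Step 3(c) tracks the target by seeking classes with large deficits. Subtracting $q$ in step 3(d) moves the target away from frequencies that cannot be realized. As a result, ERI never projects onto the set of flows.

Let $w_k,q_k,g_k,f_k$ be the values used in the $k$th episode of a given round.

**Lemma 4.** *In round $j$, for every $v\in[0,1]^{\mathcal X}$ and every $\lambda\in{\rm Alt}(\hat\theta_j)$,*
$$\sum_{k=1}^j\langle f_k,g^{\hat\theta_j,\lambda}\rangle\ge j\inf_{\lambda'\in{\rm Alt}(\hat\theta_j)}\langle v,g^{\hat\theta_j,\lambda'}\rangle+\sum_{k=1}^j\langle q_k,f_k-v\rangle-cML\sqrt j-j^{3/4}.$$

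**Stopping rule.** In ERI, the context of a pull is measured from the last observation of that arm that was not discarded. Let $x_s$ and $Y_s$ be the context and the observation at time $s$, and let $\hat P_{j,x}$ be the law in context $x$ under $\hat\theta_j$. Define
$$S_j(\lambda)=\sum_{s\text{ in the episodes of round }j}\log\frac{\hat P_{j,x_s}(Y_s)}{Q_{x_s}(Y_s)}.$$
The statistic $Z_j$ is any number satisfying
$$0\le\inf_{\lambda\in{\rm Alt}(\hat\theta_j)}\sum_{u\le j}S_u(\lambda)-Z_j\le t_j\,j^{-1/4}.\tag{3}$$
It uses the exact delays, so the window approximation has no effect on the error probability.

**Declaration rule.** On stopping, ERI declares the answer of its current estimate.

**Theorem 2.** *ERI is $\delta$-PC.*

**Theorem 3.** *For every $\delta\in(0,1)$, every $\epsilon\in(0,\epsilon_0]$ and every $\theta$ with $T^*(\theta)<\infty$, ERI satisfies*
$$\mathbb E_\theta[\tau_\delta]\le(1+c\epsilon)\,T^*(\theta)\log\frac1\delta+c\left(\frac{M\,T^*(\theta)}{\epsilon^3}\right)^{17}.$$

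Theorem 2 follows from Ville's inequality. For Theorem 3, we apply Lemma 4 to a slightly shrunken copy of $v^*$. Lemma 3 then makes each term $\langle q_k,f_k-v\rangle$ nonnegative in conditional mean, up to the estimation error.

**Remark 1.** The analysis does not need the supremum in (2) to be attained, and it does not need the iterates $w$ to converge.

## V. Computational Complexity

We count real arithmetic operations, logarithms and rounding at unit cost. Steps 2, 3(a) and 4 depend on $\Theta$ and $\mathcal C$, just as the estimate and the inner infimum do in EBC. We implement them for two BAI models.

**One-parameter model.** Here $P_m=P(u_m)$, where $u_m$ lies in a compact interval and $P(\cdot)$ is a Lipschitz map that can be evaluated at unit cost. The answer is the arm with the largest parameter. Ties are broken by index, and by continuity their inclusion does not change $T^*$. The exponential families of [5], restricted to a compact interval, have this form, because their stationary mean reward increases with the parameter.

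**Permutation model.** Here $\Theta$ consists of all assignments of $M$ known matrices to the arms, and the answer is the arm carrying the best matrix [4].

**Theorem 4.** *Let $F(\epsilon)=\exp(c\log^3(1/\epsilon))$. At the end of any round, after $t$ samples, the average number of operations per sample is:*

1. *$O(M)+F(\epsilon)$ for any $\Theta$ and $\mathcal C$, excluding steps 2, 3(a) and 4;*
2. *$O(Mt^{1/8}\log t)+F(\epsilon)$ in the one-parameter model, including all steps;*
3. *$O(M^3\log t)+F(\epsilon)$ in the permutation model, including all steps.*

*The hidden constants depend only on $r$, $p$ and, in case 2, the family $P(\cdot)$.*

**Corollary 1.** *For $\delta<1/e$, run ERI with $\epsilon=\min\{\epsilon_0,\exp(-(\log\log(1/\delta))^{1/4})\}$. Then $F(\epsilon)=(\log(1/\delta))^{o(1)}$, and for every $\theta$ with $T^*(\theta)<\infty$,*
$$\lim_{\delta\to0}\frac{\mathbb E_\theta[\tau_\delta]}{\log(1/\delta)}=T^*(\theta).$$

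Indeed, this choice gives $\epsilon\to0$ and $\log^3(1/\epsilon)=o(\log\log(1/\delta))$. The second term of Theorem 3 is therefore $o(\log(1/\delta))$, and Theorem 1 gives the matching lower bound.

| Algorithm | Sample complexity slope | Coordinates of the allocation |
|---|---|---|
| [4], [5], with delay cap $R$ | delay-capped optimum, at least $T^*$ | at least $M!\,n^M$ |
| ERI, fixed $\epsilon$ | at most $(1+c\epsilon)T^*$ | $O(M\log(1/\epsilon))$ |
| ERI, as in Corollary 1 | $T^*$ | $O(M(\log\log(1/\delta))^{1/4})$ |

**Remark 2.** These guarantees are theoretical, and we report no simulations. The exponent 17 has not been optimized, and $F(\epsilon)$ is large for slowly mixing arms. We also need $r$ and $p$ to be uniform over $\Theta$, so the non-compact parameter sets allowed in [5] are not covered.

## VI. Conclusion

For uniformly ergodic restless arms, the optimal sample complexity can be approached to within any fixed factor by a sampling rule whose planning cost is linear in the number of arms. Single gradient steps reduce the max-min program to a sequence of linear planning problems, each of which needs only a short window and a bounded number of arms. This yields polynomial-time, asymptotically optimal BAI in the permutation and compact one-parameter models. Whether $F(\epsilon)$ can be made polynomial in $1/\epsilon$ remains open.

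---

# Technical Appendix

We write $\Gamma$ and $T^*$ when $\theta$ is clear. Since $\rho^L\le\epsilon^4$ and $H\le c/\epsilon^2$, both $\rho^{L/2}$ and $H\rho^L$ are at most $c\epsilon^2$. We take $\epsilon_0$ so small that $L\ge r$, $H\ge2L$, every factor $1-c\epsilon$ below is at least $1/2$, and Lemma 1(a),(d) give
$$(1-c\rho^L)^H\ge1-\epsilon,\qquad(1+c\rho^L)^{-H}\ge1-\epsilon,\tag{4}$$
$$K_\lambda(m,d,i)-2\epsilon\|P_m-Q_m\|^2\le g^{\theta,\lambda}(m,\bot)\le K_\lambda(m,d,i)\quad\text{for }d>L.\tag{5}$$
The constant in (4) is that of Lemma 1(a).

All positive probabilities that we consider are at least $p$. Hence, by Lemma 1(b), each coordinate of $g^{\theta,\lambda}$ is $c$-Lipschitz in $\theta$ and in $\lambda$. Likewise, $\log P_x(y)$ is $c$-Lipschitz in $\theta$ whenever $P_x(y)>0$.

## Appendix A. Proof of Theorem 1

We proceed in two steps.

1. We show how to generate a prescribed virtual trajectory from real observations (Lemma 5).
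2. We use this to turn a $\delta$-PC algorithm into a flow.

The *real system* is either $\mathcal M(\theta)$ or the bandit after every arm has been observed. A *virtual trajectory* consists of an initial condition and an almost surely finite sequence $(A_h,Y'_h)$. Each action, observation and stopping decision has a prescribed conditional law given the virtual past.

At step $h$, a player draws $A_h$ from its prescribed law and pulls it in the real system, obtaining $Y_h$. Before seeing $Y_h$, the player chooses one of two moves.

- *Copy:* set $Y'_h=Y_h$. This is allowed only if the conditional law of $Y_h$ equals the prescribed law of $Y_h'$.
- *Invent:* draw $Y'_h$ from its prescribed law, independently of $Y_h$.

An arm is *synchronized* once $Y_h=Y'_h$ has occurred at one of its pulls.

**Lemma 5.** *The virtual trajectory has the prescribed law. Conditionally on the whole virtual trajectory, the probability that a given arm is unsynchronized after its first $k$ pulls is at most $2\rho^k$.*

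*Proof.* Under either move, $Y'_h$ has its prescribed law given the joint past. The probability of a joint trajectory is therefore the prescribed probability of its virtual part times $\prod_h\kappa_h(Y_h)$. Here $\kappa_h$ is the point mass at $Y'_h$ for a copy, and the real observation law for an invention. This proves the first claim. It also shows that $\prod_h\kappa_h$ is the conditional law of the real observations.

Fix the virtual trajectory, and hence the pull times of arm $m$. If $m$ is unsynchronized after $k$ pulls, then all $k$ moves were inventions and all $k$ real observations avoided the fixed virtual values. The probability of this event is at most the probability that a Markov chain avoids $k$ given values, where each transition matrix is either a positive power of $P_m$ or the matrix with all rows $\mu_m$.

Every product of $r$ such matrices has all entries at least $p$. Considering only every $r$th pull gives the bound $(1-p)^{\lfloor k/r\rfloor}\le2\rho^k$. ∎

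*Proof of Theorem 1.* We may assume that $T=\mathbb E_\theta[\tau_\delta]<\infty$. Let $N(x)$ count the pulls in context $x$ before stopping, and fix $\lambda\in{\rm Alt}(\theta)$. The event of stopping with output $\mathcal C(\theta)$ has probability at least $1-\delta$ under $\theta$ and at most $\delta$ under $\lambda$. The chain rule and the data processing inequality give
$$\sum_x\mathbb E_\theta[N(x)]K_\lambda(x)+MB\ge{\rm kl}(\delta,1-\delta).\tag{6}$$
The term $MB$ accounts for the first pull of each arm, whose divergence is at most $B$ by convexity.

Consider the following policy under $\theta$. It pulls arms $1,\dots,M$ and then repeats a cycle forever. In each cycle it generates a fresh virtual run of the algorithm, copying on arms synchronized in that cycle and inventing on the others. It ends the cycle by pulling arms $1,\dots,M$ again.

Copying is allowed because a synchronized arm has the same real and virtual context. By Lemma 5, the cycle lengths are i.i.d. copies of $\sigma=\tau_\delta+M$. The expected number of virtual pulls of unsynchronized arms in a cycle is at most $M\sum_{k\ge0}2\rho^k\le cM$. By (6), the expected sum of $K_\lambda$ over the real contexts of a cycle is at least ${\rm kl}(\delta,1-\delta)-cM$.

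Let $\nu_N$ be the expected state-action counts of the first $N$ cycles, divided by $N(T+M)$. It satisfies each equation in (1) up to an error of $1/N$. In a cycle of length $\sigma$, all delays are at most $\sigma$. Thus
$$\nu_N(\text{some delay exceeds }u)\le\frac{\mathbb E[\sigma\mathbf 1\{\sigma>u\}]}{T+M},$$
which tends to zero as $u\to\infty$, uniformly in $N$. A subsequence of $(\nu_N)$ therefore converges in $\ell_1$ to a flow. Since $K_\lambda$ is bounded, the context distribution $\omega$ of this flow satisfies
$$(T+M)\langle\omega,K_\lambda\rangle\ge{\rm kl}(\delta,1-\delta)-cM\quad\text{for all }\lambda\in{\rm Alt}(\theta).$$
Hence $(T+M)\Gamma\ge{\rm kl}(\delta,1-\delta)-cM$. ∎

## Appendix B. Proof of Lemma 1

Let $z$ be a row vector whose entries sum to zero. Assumption 1 gives $\|zP^r\|_1\le(1-p)\|z\|_1$, and so
$$\|zP^k\|_1\le2\rho^k\|z\|_1\quad\text{for all }k\ge0.\tag{7}$$
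The same holds for $Q$. Taking $z=e_i-\mu$ and using $\mu(y)\ge p$ proves (a).

Next, we have the telescoping identity
$$P^d-Q^d=\sum_{k=0}^{d-1}Q^{d-1-k}(P-Q)P^k.$$
The rows of $P-Q$ sum to zero, so (7) bounds the $k$th term by $2\rho^k\Delta$. Summing, and then letting $d\to\infty$, proves (b). The limit also gives $\mu-\mu'=\sum_{k\ge0}\mu'(P-Q)P^k$.

For distributions $a,b$ with the same support and positive entries at least $p$, we have $D_{\rm KL}(a\|b)\le\chi^2(a\|b)\le\|a-b\|_1^2/p$. With (b), this proves the first part of (c). The second part is Pinsker's inequality for the row attaining $\Delta$.

For (d), put $z_d=e_i(P^d-Q^d)$ and $z_\infty=\mu-\mu'$. Comparing the two series and using (7),
$$\|z_d-z_\infty\|_1\le\sum_{k<d}4\rho^{d-1-k}\cdot2\rho^k\Delta+\sum_{k\ge d}2\rho^k\Delta\le c\,d\rho^d\Delta .$$
For positive distributions $a,b$, Taylor's formula gives
$$D_{\rm KL}(a\|b)=\sum_y(a_y-b_y)^2\phi(a_y,b_y),\qquad\phi(\alpha,\beta)=\int_0^1\frac{1-u}{\beta+u(\alpha-\beta)}\,du .$$
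The function $\phi$ is bounded and Lipschitz on $[p,1]^2$. For $d\ge r$, parts (a) and (b) therefore bound the difference in (d) by
$$c\|z_d-z_\infty\|_1\big(\|z_d\|_1+\|z_\infty\|_1\big)+c\rho^d\|z_\infty\|_1^2\le c\,d\rho^d\Delta^2\le c\rho^{d/2}\Delta^2 .\qquad∎$$

## Appendix C. Proof of Lemma 2

Choose a flow $\nu$ whose context distribution $\omega$ satisfies $\inf_\lambda\langle\omega,K_\lambda\rangle\ge(1-\epsilon)\Gamma$. Let $\bar\omega$ be the distribution on $\mathcal X$ obtained by merging all contexts of arm $m$ with $d>L$ into $(m,\bot)$. We proceed in two steps.

1. We construct a policy with $\mathbb E[f]\ge(1-c\epsilon)\bar\omega$ in every coordinate.
2. We mix in consecutive pulls to offset the loss in (5).

*Step 1.* Draw $s_1$ from the state marginal of $\nu$, and run the delay MDP for $H$ steps with the policy $\nu(a\mid s)$. Call the resulting law $\mathbb V$. By (1), every state-action pair along this trajectory has law $\nu$. Hence the merged context at every step has law $\bar\omega$.

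Let $\mathbb V'$ be the law obtained when each pull with delay above $L$ instead returns a draw from the stationary distribution of its arm. Since $L\ge r$, the two laws have the same support. Lemma 1(a) and (4) give $\mathbb V'\ge(1-\epsilon)\mathbb V$.

In $\mathcal M(\theta)$, generate a virtual trajectory with law $\mathbb V'$ as in Lemma 5. At step $h$, copy if either of the following holds, and invent otherwise:

- the pulled arm is synchronized;
- $h>L$ and the pulled arm is absent from the window.

In both cases the real class equals the merged virtual context, so copying is allowed.

Condition on the virtual trajectory. Suppose that the real class differs from the merged virtual context at a step $h>L$, at which arm $m$ is pulled. Then $m$ is in the window and is unsynchronized. Every earlier pull of $m$ after step $L$ also found $m$ in the window, since otherwise it would have been copied.

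Going backwards from $h$, the pulls of $m$ are thus at most $L$ steps apart until one reaches a step at most $L$. So $m$ has at least $h/L-1$ earlier pulls. By Lemma 5, the conditional probability of a difference at step $h$ is at most
$$u_h=\min\{1,\,2\rho^{h/L-1}\}.$$
This bound also holds for $h\le L$, where $u_h=1$. Moreover, $\sum_hu_h\le cL$. Therefore, in every coordinate,
$$\mathbb E[f]\ge\frac1H\sum_{h=1}^H(1-u_h)(1-\epsilon)\,\bar\omega\ge(1-c\epsilon)\,\bar\omega .$$

*Step 2.* Let $\omega_m$ be the total mass that $\omega$ gives to arm $m$. A second policy draws $m$ with probability $\omega_m$ and pulls it for the whole episode. Every observation then has law $\mu_m$, so $\mathbb E[f(m,1,i)]\ge p\,\omega_m/2$ for all $m$ and $i$.

Fix $\lambda\in{\rm Alt}(\theta)$ and put $V_\lambda=\sum_m\omega_m\|P_m-Q_m\|^2$. By (5), the first policy satisfies
$$\mathbb E\langle f,g^{\theta,\lambda}\rangle\ge(1-c\epsilon)\Gamma-2\epsilon V_\lambda .$$
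By Lemma 1(c), the second satisfies $\mathbb E\langle f,g^{\theta,\lambda}\rangle\ge pV_\lambda/4$.

Use the second policy with probability $8\epsilon/p$, and the first otherwise. The second contributes at least $2\epsilon V_\lambda$, which offsets the loss of the first. The mixture does not depend on $\lambda$, and its value is at least $(1-c\epsilon)\Gamma$. ∎

## Appendix D. Proof of Lemma 3

Let $\bar q=\|q\|_\infty$, which we may assume to be positive. A class $(m,d,i)$ is reached with probability at least $p$ by pulling $m$ at steps $1$ and $d+1$, and another arm in between. The class $(m,\bot)$ is reached by pulling $m$ first. Hence
$$U\ge p\bar q/H.\tag{8}$$

*Construction.* The *type* of arm $m$ consists of the entries of $P_m$ rounded down to multiples of $\epsilon/H^2$, and the entries of $q(m,\cdot)$ rounded down to multiples of $\epsilon\bar q/H$. Since $\log(H/\epsilon)\le cL$, the number of types is at most
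$$(1+H^2/\epsilon)^{n^2}(1+H/\epsilon)^{Ln+1}\le e^{cL^2}.$$
Keep $L+1$ arms of each type, or all of them if there are fewer. With a table indexed by types, this takes $cML+e^{cL^2}$ operations.

The window model restricted to the kept arms is an MDP with horizon $H$ and at most $(ne^{cL^2}+1)^L$ states. Backward induction gives an optimal policy for it in $e^{cL^3}$ operations. We output this policy.

*Guarantee.* Let $\mathcal M'$ be the model in which every arm has the matrix and the rewards $q(m,\cdot)$ of a fixed representative of its type. Under any policy, Lemma 1(b) shows that the episode laws in $\mathcal M(\theta)$ and $\mathcal M'$ are within $H\cdot c\epsilon/H^2$ in total variation. The rewards differ by at most $\epsilon\bar q/H$, and $\langle q,f\rangle\le\bar q$. By (8), the values of the policy in the two models differ by at most $c\epsilon\bar q/H\le c\epsilon U$.

It remains to show that restricting to the kept arms loses nothing in $\mathcal M'$. Given any policy, we simulate it while maintaining a type-preserving bijection between the arms in its window and the arms in ours.

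- If it pulls an arm in its window, we pull the corresponding arm.
- If it pulls an arm outside its window, we pull a kept arm of the same type outside our window and pair the two.

The kept arm needed in the second case exists. If $L+1$ arms of that type were kept, at most $L$ of them are in our window. Otherwise all arms of that type were kept, and the two windows contain equally many of them.

Paired arms leave the windows at the same time. The simulation therefore produces observations and rewards with the same law as the given policy. The restricted and unrestricted optima in $\mathcal M'$ coincide, so the restricted optimum in $\mathcal M(\theta)$ is at least $(1-c\epsilon)U$. ∎

## Appendix E. Proof of Lemma 4

We use the standard bound for projected gradient ascent [18]. If $z_{k+1}$ is the projection of $z_k+\eta a_k$ onto a closed convex set, then for any $z$ in that set, expanding $\|z_{k+1}-z\|_2^2$ and summing gives
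$$\sum_{k=1}^j\langle a_k,z-z_k\rangle\le\frac{\|z_1-z\|_2^2}{2\eta}+\frac\eta2\sum_{k=1}^j\|a_k\|_2^2 .$$
Put $\hat g=g^{\hat\theta_j,\lambda}\in[0,B]^{\mathcal X}$. Apply this bound with $\eta=j^{-1/2}$ to $w$ with comparator $v$, and to $q$ with comparator $\hat g$. Adding the results,
$$\sum_k\langle g_k-q_k,v-w_k\rangle+\sum_k\langle w_k-f_k,\hat g-q_k\rangle\le(1+B^2)|\mathcal X|\sqrt j .$$
The terms $\langle q_k,w_k\rangle$ cancel, which leaves
$$\sum_k\langle f_k,\hat g\rangle\ge\sum_k\langle v,g_k\rangle+\sum_k\langle w_k,\hat g-g_k\rangle+\sum_k\langle q_k,f_k-v\rangle-cML\sqrt j .$$
Each $\langle v,g_k\rangle$ is at least the infimum in the statement. By step 3(a), each $\langle w_k,\hat g-g_k\rangle$ is at least $-j^{-1/4}$. ∎

## Appendix F. Proof of Theorem 2

Here and in Appendix G, we let the sampling continue forever and use the filtration generated by the actions and the observations that were not discarded. The arms are independent and are unaffected by pulls. Given this past, an observation in context $x$ therefore has law $P_x$.

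The estimate $\hat\theta_j$ is fixed before the episodes of round $j$. So each factor $\hat P_{j,x_s}(Y_s)/P_{x_s}(Y_s)$ has conditional mean one, and $\exp(\sum_{u\le j}S_u(\theta))$ is a nonnegative martingale with mean one.

If ERI stops in round $j$ with a wrong answer, then $\theta\in{\rm Alt}(\hat\theta_j)$. By (3), $\sum_{u\le j}S_u(\theta)\ge Z_j\ge\log(1/\delta)$. By Ville's inequality, the probability that this happens for some $j$ is at most $\delta$. ∎

## Appendix G. Proof of Theorem 3

We proceed in two steps.

1. We bound from below the evidence gained in one round, uniformly over the alternatives (Lemma 6).
2. We add these bounds over the rounds.

**Lemma 6.** *Let $j\ge c(T^*)^2$. With probability at least $1-cM^2H^2j^2e^{-j^{1/4}/c}$, we have $\mathcal C(\hat\theta_j)=\mathcal C(\theta)$ and*
$$\inf_{\lambda\in{\rm Alt}(\theta)}S_j(\lambda)\ge(1-c\epsilon)\Gamma jH-cM^2H^2j^{3/4}.$$

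*Proof.* We control three sources of error and then combine the bounds.

*Estimation.* Given the past before an exploration run, its stored transition starts from any given state with probability at least $p$. By Azuma's inequality, the following hold outside an event of probability $cMe^{-\sqrt j/c}$:

- every row of every arm has at least $pj/2$ stored transitions;
- every transition count is within $j^{3/4}$ of the row count times the true transition probability.

In that case,
$$\|\hat\theta_j-\theta\|\le2\|\tilde\theta_j-\theta\|+j^{-1/4}\le cj^{-1/4}.\tag{9}$$
By Lemma 1(c), every $\lambda\in{\rm Alt}(\theta)$ satisfies $\Gamma\le c\|\theta-\lambda\|^2$. For $j\ge c(T^*)^2$, (9) therefore implies $\mathcal C(\hat\theta_j)=\mathcal C(\theta)$, and hence ${\rm Alt}(\hat\theta_j)={\rm Alt}(\theta)$.

*Tracking.* Because of step 3(b), every pull of class $(m,\bot)$ has delay above $L$. By Lemma 1(a) and (4), the conditional law of a real episode is at least $1-\epsilon$ times its law in $\mathcal M(\theta)$ under the same policy. By Lemma 1(b), the episode laws in $\mathcal M(\theta)$ and $\mathcal M(\hat\theta_j)$ are within $cH\|\hat\theta_j-\theta\|$ in total variation, under any policy.

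Comparing the policy of Lemma 3 with that of Lemma 2 now gives a constant $c_1=c_1(r,p)$ such that
$$\mathbb E[\langle q_k,f_k\rangle\mid\text{past}]\ge(1-c_1\epsilon)\langle q_k,v^*\rangle-cH\|\hat\theta_j-\theta\|.$$
Put $v=(1-c_1\epsilon)v^*$. Since $\langle q_k,f_k\rangle\in[0,B]$, Azuma's inequality and (9) give
$$\sum_k\langle q_k,f_k-v\rangle\ge-cHj^{3/4}$$
outside a further event of probability $e^{-\sqrt j/c}$.

Apply Lemma 4 with this $v$. Since $\|f_k\|_1=1$ and $\|v\|_1\le1$, replacing $\hat\theta_j$ by $\theta$ on both sides costs at most $cj^{3/4}$. By Lemma 2,
$$\sum_k\langle f_k,g^{\theta,\lambda}\rangle\ge(1-c\epsilon)\Gamma j-cMHj^{3/4}\quad\text{for all }\lambda\in{\rm Alt}(\theta).\tag{10}$$

*Observation noise.* Let $N(x)$ count the episode pulls of round $j$ in context $x$, and let $N(x,y)$ count those that return $y$. Every arm is observed in step 1. Hence the delays of its episode pulls in this round sum to at most $\ell_j\le cMHj$.

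Each successive observation in context $x$ has conditional law $P_x$. Apply Hoeffding's inequality with a union bound over the $Mn\ell_j$ possible contexts, the $n$ outcomes and the $jH$ possible positive values of $N(x)$. Outside an event of probability $cM^2H^2j^2e^{-2j^{1/4}}$,
$$|N(x,y)-N(x)P_x(y)|\le j^{1/8}\sqrt{N(x)}\quad\text{for all }x,y.$$
Writing $d_x$ for the delay of context $x$, the Cauchy–Schwarz inequality gives
$$\sum_x\sqrt{N(x)}\le\Big(\sum_xd_xN(x)\Big)^{1/2}\Big(\sum_{x:\,d_x\le\ell_j}\frac1{d_x}\Big)^{1/2}\le cM\sqrt{\ell_j(1+\log\ell_j)}\le cM\ell_j^{5/8}.$$
It follows that
$$\sum_{x,y}|N(x,y)-N(x)P_x(y)|\le cM^2Hj^{3/4}.\tag{11}$$

*Combining the bounds.* Every log-likelihood ratio of a single observation lies in $[-B,B]$. Using (9), then (11), and then the upper bound in (5), we obtain for all $\lambda\in{\rm Alt}(\theta)$
$$\begin{aligned}S_j(\lambda)&\ge\sum_{x,y}N(x,y)\log\frac{P_x(y)}{Q_x(y)}-cHj^{3/4}\\&\ge\sum_xN(x)K_\lambda(x)-cM^2Hj^{3/4}\\&\ge H\sum_k\langle f_k,g^{\theta,\lambda}\rangle-cM^2Hj^{3/4}.\end{aligned}$$
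Substituting (10) proves the lemma. ∎

*Proof of Theorem 3.* Put $\Lambda=MHT^*/\epsilon$ and $j_0=\lceil c_2\Lambda^8\rceil$, where $c_2=c_2(r,p)$ is large. Since $T^*\ge1/B$, each of $MH$, $T^*$ and $1/\epsilon$ is at most $c\Lambda$. Thus, for all $j\ge j_0$, Lemma 6 applies, its failure probability is at most $j^{-4}$, and
$$cM^2H^2j^{3/4}\le\epsilon\Gamma jH,\qquad j^{-1/4}\le\epsilon\Gamma,\qquad\ell_j\le(1+2\epsilon)jH,\qquad t_{j+1}\le(1+\epsilon)t_j .$$

Let $J$ be the last round after $j_0$ in which the conclusion of Lemma 6 fails, with $J=j_0$ if there is none. By the Borel–Cantelli lemma, $J$ is almost surely finite. Moreover,
$$\mathbb E[J^2]\le j_0^2+\sum_{j>j_0}j^{-2}\le c\Lambda^{16},\qquad\text{so}\qquad\mathbb E[t_J]\le cMH\Lambda^{16}.$$

In every round $j>J$, the estimated answer is correct and $S_j(\lambda)\ge(1-c\epsilon)\Gamma\ell_j$ for all $\lambda\in{\rm Alt}(\theta)$. The first $J$ rounds contribute at least $-Bt_J$ in total. By (3) and $\Gamma\le B$, we obtain
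$$Z_j\ge\gamma t_j-2Bt_J\quad\text{for all }j>J,\qquad\text{where }\gamma=(1-c\epsilon)\Gamma .$$

Let $A=(\log(1/\delta)+2Bt_J)/\gamma$, and note that $A>t_J$. The first round $j$ with $t_j\ge A$ therefore satisfies $j>J$ and $Z_j\ge\log(1/\delta)$. Hence $\tau_\delta\le t_j\le(1+\epsilon)t_{j-1}\le(1+\epsilon)A$. Taking expectations,
$$\mathbb E[\tau_\delta]\le(1+c\epsilon)T^*\log(1/\delta)+c\Lambda^{17}.$$
Finally, $H\le c/\epsilon^2$ gives $\Lambda\le cMT^*/\epsilon^3$. ∎

## Appendix H. Proof of Theorem 4

*Part 1.* By Lemma 3, steps 3(b)–(d) take $cML+e^{cL^3}$ operations per episode. Each episode contains $H\ge L$ samples, and $L\le c\log(1/\epsilon)$. Step 1 takes constant time per sample.

For the other parts, we use three facts.

- We have $j\le\sqrt{2t_j}$, and $\sqrt{t_j}\le\ell_j$ because $t_j\le j\ell_j$.
- Up to time $t_j$, each arm has at most $\sqrt{2t_j}$ distinct delays, because its delays sum to at most $t_j$.
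- A matrix power costs $O(\log t_j)$ operations by repeated squaring.

We store the counts of context-observation pairs and the running sum of the log-numerators in the $S_j$. This costs $O(\log t_j)$ operations per sample. The contribution of one arm to $\sum_{u\le j}S_u(\lambda)$ can then be evaluated for one candidate matrix in $O(\ell_j\log t_j)$ operations.

*Part 2.* Step 2 is a search over $O(j^{1/4})$ grid points for each arm.

Let $a=\mathcal C(\hat\theta_j)$. The set ${\rm Alt}(\hat\theta_j)$ is the union over $b\ne a$ of the sets $\{u_b\ge u_a\}$ or $\{u_b>u_a\}$, according to the tie-breaking rule. Every point of such a set is within two mesh widths, in each coordinate, of a grid point with $u_b>u_a$. The objectives in steps 3(a) and 4 are sums of functions of one arm each. Once these functions are tabulated on a grid of $G$ points, running minima solve all $M-1$ constrained problems in $O(MG)$ operations.

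In step 3(a), the function of each arm is nonnegative and vanishes at its estimated parameter. Only arms $a$ and $b$ therefore need to move. Each function is $O(L)$-Lipschitz and costs $O(L)$ operations to evaluate, so $G=O(Lj^{1/4})$ suffices. Since $L^2\le cH$, the cost per episode is $O(ML^2j^{1/4})=O(MHj^{1/4})$.

In step 4, the Lipschitz constants of the $M$ functions sum to $O(t_j)$. With $G=O(j^{1/4})$, the grid minimum exceeds the infimum by at most $t_jj^{-1/4}$. Subtracting this amount gives a value $Z_j$ satisfying (3). The cost per round is $O(Mj^{1/4}\ell_j\log t_j)$.

These steps therefore cost $O(Mj^{1/4}\log t_j)=O(Mt_j^{1/8}\log t_j)$ operations per sample.

*Part 3.* Step 2 is a bottleneck assignment problem. Steps 3(a) and 4 are minimum-cost assignment problems in which the best matrix may not be assigned to arm $\mathcal C(\hat\theta_j)$. Each is solved exactly in $O(M^3)$ operations. Building the cost matrices takes $O(M^2L)$ operations per episode and $O(M^2\ell_j\log t_j)$ operations per round. Dividing by the number of samples gives the claim. ∎
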